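\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Med}{Med}

\title{A counting proof of the VC-dimension error bound\\ for median-of-means estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the VC-dimension error bound for the median-of-means (MOM) estimator of a mean vector, due to Depersin and to Wang, Chen, Wang and Zhang. It holds in any norm, under a second moment assumption and adversarial contamination. The empirical process theory in the known proofs is replaced by one count, of the ways in which a direction can select the largest entry in each row of a random array. The only tools are Chebyshev's inequality and the Sauer--Shelah lemma, whose proof is included. The constants are explicit.
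\end{abstract}

\section{Introduction}

Many procedures in statistics and machine learning begin by estimating a mean from data with heavy tails or outliers. The sample mean is poorly suited to this task, since a single observation can move it arbitrarily far. The median-of-means (MOM) estimator averages within blocks and then takes the median of the averages. For $N$ independent real observations with mean $\mu$ and variance $\sigma^2$, about $\log(1/\delta)$ blocks give the sub-Gaussian guarantee
\[
|\widehat\mu-\mu|\lesssim \sigma\sqrt{\log(1/\delta)/N}
\]
with probability at least $1-\delta$; see the survey \cite{LMsurvey}.

For random vectors, one needs such a guarantee in many directions at once. Lugosi and Mendelson \cite{LM} obtained it for general norms, at the price of a Rademacher complexity. Depersin \cite[Theorem 2]{Dep} showed that one may pay instead the VC dimension $V$ of the set of directions. Wang, Chen, Wang and Zhang \cite[Theorem 1]{WCWZ} formulated this result for a mean lying in a prescribed set. Their bound is
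\begin{equation}\label{eq:rate}
\|\widehat\mu_\delta-\mu\|\le C R\left(\sqrt{\frac VN}+\sqrt{\frac{\log(1/\delta)}{N}}+\sqrt{\varepsilon}\right),
\end{equation}
where $R^2$ is the largest directional variance and $\varepsilon$ is the fraction of outliers.

There are other routes to related bounds. For Euclidean and sparse mean estimation, one can change the estimator so that it uses only a finite net of directions, as Prasad, Balakrishnan and Ravikumar \cite{PBR} do. H{\o}gsgaard and Paudice \cite{HP} treat MOM over general function classes, without contamination, by symmetrization, discretization and random permutations.

\paragraph{Motivation.}
The proofs of \eqref{eq:rate} in \cite{Dep,WCWZ} control the fraction of inaccurate blocks as an empirical process. They have three ingredients:
\begin{enumerate}
\item a comparison of the VC dimension of the shifted halfspaces $\{x:\ip{x}{v}\ge r\}$ with $V$, which is defined by halfspaces through the origin;
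\item the bounded difference inequality;
\item the bound on the expected supremum of an empirical process over a VC class, whose usual proof combines symmetrization, the Sauer--Shelah lemma, a covering estimate and chaining \cite[Chapter 8]{Ver}.
\end{enumerate}
The last two can be exchanged for the inequality of Vapnik and Chervonenkis \cite{VC}. This avoids chaining, but the proof of that inequality still needs a deviation bound for a second sample, random swaps and an exponential tail bound. In one dimension, by contrast, Chebyshev's inequality and a union bound over sets of blocks suffice. We show that the one-dimensional argument needs only a small addition.

\paragraph{Our contributions.}
We take the union bound over sets of blocks first. It then remains to bound the probability that, in some direction, $n$ given blocks are \emph{all} inaccurate. This event involves no empirical frequency, and a count bounds its probability by $2000^V5^{-n}$ (Lemma \ref{lem:count}). The count compares random vectors with one another, so only halfspaces through the origin occur.
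\begin{itemize}
\item We prove Theorem 1 of \cite{WCWZ} without any of the three ingredients above. We keep the same estimator, the same error $8R\sqrt{K/N}$ and the same failure probability $e^{-K/128}$ for $K$ blocks, and we allow any norm.
\item As a complement, we examine the restriction $V\le cN$, $\varepsilon\le c$, which is implicit in \cite{Dep,WCWZ}. A variant of the count relaxes it, and an example shows that it cannot be dropped.
\end{itemize}

Several ideas in the count have earlier sources. Auxiliary samples go back to \cite{VC}. Koml\'os, Pach and Woeginger \cite{KPW} and Catoni \cite{Cat} use auxiliary samples much larger than the original one. Steinke and Zakynthinou \cite{SZ} use the Sauer--Shelah lemma to limit what a classifier reveals about a choice of one entry from each row of an $n\times2$ array. Bounding an expected count from below, by asking that all other sample points miss a small set, follows Clarkson and Shor \cite{CS}.

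Section \ref{sec:pre} fixes the setting. Section \ref{sec:mean} states the results on mean estimation, Section \ref{sec:cov} applies them to covariance matrices, and Section \ref{sec:disc} comments on the method. The proofs are in the Appendix.

\section{Preliminary}\label{sec:pre}

\subsection{Notation}
We equip $\R^d$ with an inner product $\ip{\cdot}{\cdot}$ and a norm $\|\cdot\|$, which need not be related. The Euclidean norm is $\|\cdot\|_2$ and its unit sphere is $S^{d-1}$. We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max(a,b)$. The notation $a\lesssim b$ means that $a$ is at most a universal constant times $b$, and $c$ denotes a small positive universal constant.

\subsection{VC dimension}
The \emph{pattern} of a vector $v$ on points $x_1,\dots,x_M\in\R^d$ is
\[
\big(\mathbf 1_{\ip{x_1}{v}\ge0},\dots,\mathbf 1_{\ip{x_M}{v}\ge0}\big)\in\{0,1\}^M .
\]
\begin{definition}[VC dimension]
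A family $\A\subset\{0,1\}^M$ \emph{shatters} a set of coordinates $I$ if its restriction to $I$ is all of $\{0,1\}^I$. For a nonempty $T\subset\R^d$, $\VC(T)$ is the largest $M$ such that the vectors of $T$ produce all $2^M$ patterns on some $M$ points.
\end{definition}

\subsection{Contamination model}
The clean sample $Y_1,\dots,Y_N$ is i.i.d., with mean $\mu$ and covariance matrix $\Sigma$. An adversary inspects it and replaces at most $\lfloor\varepsilon N\rfloor$ of its points by arbitrary vectors. We observe the resulting sample $X_1,\dots,X_N$.

\subsection{Median of means}
For an integer $1\le K\le N$, fix disjoint blocks $B_1,\dots,B_K\subset[N]$ of size $m=\lfloor N/K\rfloor$, and put
\[
\bar X_k=\frac1m\sum_{i\in B_k}X_i,\qquad \bar Y_k=\frac1m\sum_{i\in B_k}Y_i .
\]
The median $\Med$ of $K$ numbers is the $\lceil K/2\rceil$-th smallest of them. At least $K/2$ of the numbers are no larger than the median, and at least $K/2$ are no smaller.

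\section{Mean estimation}\label{sec:mean}

Suppose that $\mu$ belongs to a known set $\U\subset\R^d$. Let $T\subset\R^d$ be a nonempty bounded set of directions such that
\begin{equation}\label{eq:norming}
\|y-y'\|=\sup_{v\in T}|\ip{y-y'}{v}|\qquad\text{for all }y,y'\in\U .
\end{equation}
This is the role of the set denoted $\mathcal B_0^*(\U)$ in \cite{WCWZ}. The extreme points of the dual unit ball always qualify. Define
\[
V=\VC(T),\qquad R^2=\sup_{v\in T}\E\ip{Y_1-\mu}{v}^2 .
\]
Since \eqref{eq:norming} extends to the closure of $\U$, we may assume that $\U$ is closed.

\begin{definition}[MOM estimator of \cite{LM}, as formulated in \cite{WCWZ}]
For $y\in\U$ and $r\ge0$, let
\[
\Delta(y)=\sup_{v\in T}\big|\Med\big(\ip{\bar X_k}{v}:k\in[K]\big)-\ip{y}{v}\big|,
\qquad
\mathbb S(r)=\{y\in\U:\Delta(y)\le r\}.
\]
The estimator $\widehat\mu_K$ is a minimizer of $\Delta$ on $\U$, with ties broken lexicographically.
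\end{definition}

By \eqref{eq:norming} and the triangle inequality,
\begin{equation}\label{eq:triangle}
\|y-y'\|\le\Delta(y)+\Delta(y')\qquad\text{for all }y,y'\in\U .
\end{equation}
As $\Delta$ is continuous, the sets $\mathbb S(r)$ are therefore compact, and a minimizer exists.

\begin{theorem}\label{thm:main}
Let $100\,(V\vee\lfloor\varepsilon N\rfloor)\le K\le N$ and $r_K=4R/\sqrt m$. With probability at least $1-e^{-K/128}$, the set $\mathbb S(r_K)$ contains $\mu$ and $\widehat\mu_K$, and
\[
\|y-\mu\|\le \frac{8R}{\sqrt m}\qquad\text{for every }y\in\mathbb S(r_K).
\]
Consequently, if $V\vee\varepsilon N\le N/128$, then for every $\delta\in[e^{-N/128},1/2]$ there is an estimator $\widehat\mu_\delta$ that satisfies \eqref{eq:rate} with $C=129$, with probability at least $1-\delta$.
\end{theorem}

\begin{remark}[Range of the parameters]
Theorem 1 of \cite{WCWZ} is printed without a condition on $V$ or $\varepsilon$. Its proof takes the number of blocks to be a large multiple of both $V$ and the number of outliers, so it too requires $V\vee\varepsilon N\le cN$. Some condition on $\varepsilon$ is clearly needed, because an adversary who controls half of the sample can imitate a second distribution. The next proposition gives more detail. It is not used in the proof of Theorem \ref{thm:main}.
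\end{remark}

\begin{proposition}\label{prop:range}
\begin{enumerate}
\item[(i)] Let $A\ge2$ and $0<\delta\le1/2$. If $V+\log(1/\delta)\le AN$ and $\varepsilon\le 1/2-1/A$, then for a suitable $K$ the estimator $\widehat\mu_K$ satisfies \eqref{eq:rate} with probability at least $1-\delta$, where $C$ depends only on $A$.
\item[(ii)] If $V/N$ is unrestricted, no estimator achieves \eqref{eq:rate} with a universal $C$, even for the Euclidean norm, $\varepsilon=0$ and $\delta=1/2$.
\end{enumerate}
\end{proposition}

As an example, let $\U=\U_s$ be the set of vectors with at most $s$ nonzero coordinates, where $1\le s\le d$, and take $T=S^{d-1}\cap\U_{2s}$. Then $V\lesssim s\log(ed/s)$ by \cite[Corollary 1]{Dep}, and Theorem \ref{thm:main} gives the following.

\begin{corollary}
If $\mu\in\U_s$, $\delta\le1/2$ and $s\log(ed/s)\vee\log(1/\delta)\vee\varepsilon N\le cN$, then with probability at least $1-\delta$,
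\[
\|\widehat\mu_\delta-\mu\|_2\lesssim\|\Sigma\|_{\mathrm{op}}^{1/2}
\left(\sqrt{\frac{s\log(ed/s)}{N}}+\sqrt{\frac{\log(1/\delta)}{N}}+\sqrt\varepsilon\right).
\]
\end{corollary}

\section{Covariance estimation}\label{sec:cov}

Suppose that $\mu=0$, so that $\Sigma$ is the mean of $Y_1Y_1^{\top}$. On the space of symmetric matrices with the trace inner product, the set $T=\{uu^{\top}:u\in S^{d-1}\}$ satisfies \eqref{eq:norming} for the operator norm. Moreover $\VC(T)\lesssim d$ by \cite[Proposition 1]{Dep}. Since Theorem \ref{thm:main} allows any norm, it applies directly to the observations $X_iX_i^{\top}$ and gives the rate in \cite[Theorem 2]{WCWZ}.

\begin{corollary}
Let $\sigma^2=\sup_{u\in S^{d-1}}\E\big(u^{\top}(Y_1Y_1^{\top}-\Sigma)u\big)^2$ be finite. If $\delta\le1/2$ and $d\vee\log(1/\delta)\vee\varepsilon N\le cN$, then there is an estimator $\widehat\Sigma_\delta$ such that, with probability at least $1-\delta$,
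\[
\|\widehat\Sigma_\delta-\Sigma\|_{\mathrm{op}}\lesssim\sigma
\left(\sqrt{\frac dN}+\sqrt{\frac{\log(1/\delta)}{N}}+\sqrt\varepsilon\right).
\]
\end{corollary}

\section{Discussion}\label{sec:disc}

A median is accurate as soon as the inaccurate blocks are a minority. There is no need to know that their frequency is close to its expectation, and this is why a uniform law of large numbers can be avoided. In one fixed direction, $n$ given blocks are all inaccurate with probability at most $16^{-n}$. Lemma \ref{lem:count} says that searching through all of $T$ costs a factor $2000^V$ and changes $16$ to $5$. Any base larger than $4$ would do, since there are at most $4^n$ ways to choose $n$ blocks out of $2n$.

The depth-based estimator in \cite[Section 5]{WCWZ} is a separate matter, and we do not treat it. Its analysis also needs a lower bound on the halfspace depth of the mean.

\appendix
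\section{Appendix: Lemmas and Technical Proofs}

Replacing $T$ by a countable dense subset leaves \eqref{eq:norming}, $\Delta$ and $R$ unchanged, and does not increase the VC dimension. We therefore assume that $T$ is countable and enumerated, with $\VC(T)\le V$. This makes the events and choices below measurable.

The first lemma is a convenient form of the Sauer--Shelah lemma \cite{Sau,She,VC}, with its usual inductive proof.

\begin{lemma}\label{lem:sauer}
For every $t\ge1$, the vectors of $T$ produce at most $t^V(1+1/t)^M$ patterns on any $M$ points.
\end{lemma}

\begin{proof}
We prove this bound, by induction on $M$, for every $\A\subset\{0,1\}^M$ that shatters no set of $V+1$ coordinates. If $M=0$ or $V=0$, then $|\A|\le1$. Otherwise let $\A_j=\{w\in\{0,1\}^{M-1}:(w,j)\in\A\}$. The family $\A_0\cup\A_1$ shatters no set of $V+1$ coordinates. The family $\A_0\cap\A_1$ shatters no set of $V$ coordinates, since $\A$ would shatter that set together with the last coordinate. Hence
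\[
|\A|=|\A_0\cup\A_1|+|\A_0\cap\A_1|\le(t^V+t^{V-1})(1+1/t)^{M-1}=t^V(1+1/t)^M.\qedhere
\]
\end{proof}

For independent copies $Z_1,\dots,Z_n$ of a random vector $Z$, write
\[
p_n(r)=\PP\big(\text{there is }v\in T\text{ with }|\ip{Z_k}{v}|>r\text{ for all }k\in[n]\big).
\]

\begin{lemma}\label{lem:count}
If $\PP(|\ip{Z}{v}|>r)\le1/16$ for every $v\in T$, then $p_n(r)\le2000^V\,5^{-n}$.
\end{lemma}

\begin{proof}
Take an array of independent copies $Z_{k,a}$ of $Z$, with rows $k\in[n]$ and columns $a\in[16]$. Say that $v$ \emph{selects} the sequence $(a_1,\dots,a_n)\in[16]^n$ if
\[
|\ip{Z_{k,a_k}}{v}|>|\ip{Z_{k,b}}{v}|\qquad\text{for all }k\in[n]\text{ and }b\ne a_k .
\]
Let $Q$ be the number of sequences selected by at least one $v\in T$.

\emph{Upper bound on $Q$.} Consider the $240n$ points $Z_{k,a}\pm Z_{k,b}$ with $a<b$. The numbers $\alpha+\beta$ and $\alpha-\beta$ have the same strict sign if $|\alpha|>|\beta|$, and opposite strict signs if $|\alpha|<|\beta|$. So two vectors that select different sequences have different patterns on these points. Lemma \ref{lem:sauer} with $t=2000$ gives
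\[
Q\le2000^V e^{0.12n}.
\]

\emph{Lower bound on $\E Q$.} Fix a sequence $(a_1,\dots,a_n)$ and reveal only the entries $Z_{k,a_k}$. With probability $p_n(r)$, some $v\in T$ has $|\ip{Z_{k,a_k}}{v}|>r$ for all $k$. Take the first such $v$. The other $15n$ entries are independent of those revealed. So, with conditional probability at least $(15/16)^{15n}\ge e^{-n}$, they all satisfy $|\ip{Z_{k,b}}{v}|\le r$, and then $v$ selects the sequence. Summing over all sequences,
\[
\E Q\ge16^n e^{-n}p_n(r).
\]
The two bounds give $p_n(r)\le2000^V(e^{1.12}/16)^n$, and $e^{1.12}<16/5$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $Z_k=\bar Y_k-\mu$ and $n=\lceil K/2\rceil-\lfloor\varepsilon N\rfloor$. If $\Delta(\mu)>r$, then for some $v\in T$ at least $K/2$ blocks satisfy $|\ip{\bar X_k-\mu}{v}|>r$. At least $n$ of these blocks contain no outlier, and for them $\bar X_k-\mu=Z_k$. A union bound over the $n$-element subsets of $[K]$ gives
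\begin{equation}\label{eq:union}
\PP(\Delta(\mu)>r)\le2^Kp_n(r).
\end{equation}
Since $\E\ip{Z_k}{v}^2\le R^2/m$, Chebyshev's inequality shows that Lemma \ref{lem:count} applies with $r=r_K$. Using $V\le0.01K$ and $n\ge0.49K$, we get
\[
\PP(\Delta(\mu)>r_K)\le\big(2\cdot2000^{0.01}\cdot5^{-0.49}\big)^K\le e^{-K/128}.
\]
Outside this event, $\Delta(\widehat\mu_K)\le\Delta(\mu)\le r_K$, and \eqref{eq:triangle} gives $\|y-\mu\|\le2r_K$ for every $y\in\mathbb S(r_K)$.

For the last assertion, put $h=V\vee\log(1/\delta)\vee\varepsilon N$, so that $\log2\le h\le N/128$. Take $K=\lceil128h\rceil$ and $\widehat\mu_\delta=\widehat\mu_K$. Then $K\le N$, $e^{-K/128}\le\delta$ and $m\ge N/(2K)\ge N/(260h)$. Hence $8R/\sqrt m\le129R\sqrt{h/N}$, which implies \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:range}}

\begin{proof}[Proof of (i)]
Let $h$ be as above. By Theorem \ref{thm:main} we may assume $h>N/128$. It then suffices to bound the error by $R$ times a function of $A$. Take
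\[
K=N,\qquad Z=Y_1-\mu,\qquad n=\lceil N/2\rceil-\lfloor\varepsilon N\rfloor,\qquad \ell=\lceil4A(A+3)\rceil,\qquad r=2^{\ell+1}R,
\]
and note that $N/A\le n\le N$.

We repeat the count of Lemma \ref{lem:count} with $2^\ell$ columns, which we label by sign vectors $b\in\{-1,1\}^\ell$, as in the binary tests of group testing. Now say that $v$ selects $(a_1,\dots,a_n)$ if
\[
|\ip{Z_{k,a_k}}{v}|>\sum_{b\ne a_k}|\ip{Z_{k,b}}{v}|\qquad\text{for all }k\in[n].
\]
Consider the $n\ell$ points $x_{k,j}=\sum_b b(j)Z_{k,b}$. If $v$ selects $(a_1,\dots,a_n)$, then the signs of $\ip{x_{k,1}}{v},\dots,\ip{x_{k,\ell}}{v}$ form the vector $a_k$ or $-a_k$. Each pattern thus accounts for at most $2^n$ sequences, and Lemma \ref{lem:sauer} with $t=2$ gives $Q\le2^{n+V}(3/2)^{n\ell}$.

For fixed $v\in T$, each sum in the definition of selection has mean at most $2^\ell R$. By Markov's inequality, it is at most $r$ with probability at least $1/2$. Conditioning as before, we obtain $\E Q\ge2^{n\ell}2^{-n}p_n(r)$. Therefore $p_n(r)\le2^{2n+V}(3/4)^{n\ell}$.

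The derivation of \eqref{eq:union} is valid whenever $n\ge1$, so
\[
\PP(\Delta(\mu)>r)\le\exp(3N+V-n\ell/4)\le\exp(V-AN)\le\delta .
\]
Outside this event, $\|\widehat\mu_N-\mu\|\le2r=2^{\ell+2}R$ by \eqref{eq:triangle}.
\end{proof}

For a single observation, the loss of the sparse Gaussian rate under a second moment assumption is known from \cite{CCNT}; see also the discussion in \cite[Section 7.1]{PPN}. The following example exhibits this effect for every $N$.

\begin{proof}[Proof of (ii)]
Fix $N$, and take $\U=\U_1$ and $T=S^{d-1}\cap\U_2$, so that $V\lesssim\log d$. Let $d$ be so large that $q=(4/d)^{1/N}\le1/2$. Let $P_0$ be the law of a vector whose coordinates are independent and equal $1$, $-1$, $0$ with probabilities $q$, $q$, $1-2q$. Let $P_i$ be $P_0$ conditioned on the $i$-th coordinate being $1$. The mean of $P_i$ is the basis vector $e_i$, it has $R^2\le2q$, and
\[
P_i^{\otimes N}\le q^{-N}P_0^{\otimes N}=\tfrac d4\,P_0^{\otimes N}.
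\]
For any estimator $\widehat\mu$, the $d$ events $\{\|\widehat\mu-e_i\|_2<1/2\}$ are disjoint. One of them has probability at most $1/d$ under $P_0^{\otimes N}$, and hence at most $1/4$ under the corresponding $P_i^{\otimes N}$. For this $P_i$, the error is at least $1/2$ with probability at least $3/4$. However, the right side of \eqref{eq:rate} is $O(d^{-1/(2N)}\sqrt{\log d})$, which tends to $0$ as $d\to\infty$. Convolving all the laws with $\mathcal N(0,qI_d)$ gives the same conclusion with nondegenerate covariance matrices.
\end{proof}

\begin{thebibliography}{99}

\bibitem{LMsurvey} G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19 (2019).

\bibitem{LM} G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields} 175 (2019).

\bibitem{Dep} J. Depersin. Robust subgaussian estimation with VC-dimension. arXiv:2004.11734 (2020).

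\bibitem{WCWZ} Y. Wang, Y. Chen, H. Wang and L. Zhang. Error bounds of median-of-means estimators with VC-dimension. arXiv:2409.03410 (2024).

\bibitem{PBR} A. Prasad, S. Balakrishnan and P. Ravikumar. A unified approach to robust mean estimation. arXiv:1907.00927 (2019).

\bibitem{HP} M. M. H{\o}gsgaard and A. Paudice. Uniform mean estimation for heavy-tailed distributions via median-of-means. arXiv:2506.14673 (2025).

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press (2018).

\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16 (1971).

\bibitem{KPW} J. Koml\'os, J. Pach and G. Woeginger. Almost tight bounds for $\varepsilon$-nets. \emph{Discrete Comput. Geom.} 7 (1992).

\bibitem{Cat} O. Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280 (2004).

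\bibitem{SZ} T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{Conference on Learning Theory} (2020).

\bibitem{CS} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4 (1989).

\bibitem{Sau} N. Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A} 13 (1972).

\bibitem{She} S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific J. Math.} 41 (1972).

\bibitem{CCNT} L. Comminges, O. Collier, M. Ndaoud and A. B. Tsybakov. Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.} 49 (2021).

\bibitem{PPN} T. Peng, A. Prasadan and M. Neykov. Robust mean estimation under star-shaped constraints with heavy-tailed noise. arXiv:2604.05063 (2026).

\end{thebibliography}

\end{document}
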